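# One Third of a Spike: What the Jacobian Penalty Selects in Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On spiked data, a Jacobian penalty is known to strengthen the component of the gradient that points along the data spike. We determine what the same penalty selects when it is minimized. We study two-layer tanh networks with unit-norm neurons and neural-tangent-kernel scaling, on data with one spike and a slowly decaying bulk. For the penalized hinge loss we characterize every global minimizer, for essentially arbitrary labels. The weight matrix is asymptotically rank one, but its leading direction is not the data spike. The squared overlap between the two is asymptotically $1/3$ for small spikes, and it falls to $0$ along an explicit curve as the spike grows. Two thirds of the squared weight lies in a new direction, built from the samples on which the spike is weakest. The learned function nevertheless depends only on the sign of the spike coordinate, and it can be much worse than random guessing. We also identify the range of bulk decay in which this mechanism operates, and show that it fails under mean-field scaling and for the Softplus activation.

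## 1 Introduction

Low-rank structure in the inner weights is a standard signature of feature learning in two-layer networks. Sonthalia, Murray and Montúfar [13] studied this structure for data with a spike of size $n^\nu$ in a direction $q$ and a bulk with eigenvalues $k^{-\alpha}$. They found two competing rank-one terms in the gradient, one determined by the residue and one aligned with $q$. They also showed that penalizing the Jacobian $\partial_Wf$ shifts the balance towards $q$. Their analysis concerns a single gradient. It suggests that a penalized network should end up with its neurons along $q$, and more so when the spike is larger.

We test this suggestion by asking: *1) how much of the data spike ends up in the weights that minimize the penalized loss?* and *2) how much of it ends up in the function?* The answers differ sharply. The spike direction receives **at most one third** of the squared weight, and a larger spike receives less. The function retains nothing except the sign of the spike coordinate. Our contributions are as follows.

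- **Collapse of the Function:** Any network whose penalty is below an explicit level computes a multiple of the sign of the spike coordinate, however it was trained (Theorem 3.1).
- **A One-Third Law for the Weights:** For the hinge loss we find the optimal penalty, the alignment of the neurons and the rank-one limit of the weight matrix, with exact constants (Theorem 3.2). The alignment has a phase transition at $2\nu+\alpha=1/2$.
- **The Range of the Mechanism:** Interpolating networks with exponentially small penalty exist for $\alpha<\min\{\nu,1/6\}$ and do not exist for larger $\alpha$ (Proposition 3.3).
- **Dependence on Scaling and Activation:** Under mean-field scaling a constant fraction of the neurons must stay unaligned. With Softplus, almost all of them do (Section 4).

### 1.1 Related work

**Low-rank gradients and spiked data:** Ba et al. [2] showed that the first gradient is approximately rank one. Spiked covariances are treated in [3, 11, 13], and a second gradient step in [10]. We take the data model, the unit-norm constraint and the penalty from [13]. These works analyze gradients or training dynamics, and do not describe the minimizers of a Jacobian-penalized loss.

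**Flattest minima:** At an interpolator of the squared loss, the Jacobian penalty is proportional to the trace of the Hessian, which label-noise SGD implicitly reduces [5, 9]. The closest structural result is due to Gatmiry et al. [6]. For unconstrained weights, equal outer weights and activations with $\sigma',\sigma'''>0$, they prove that all neurons of a flattest interpolator agree on the training data. Their condition excludes saturating activations, for which the problem becomes a combinatorial choice of sign patterns. Blanc et al. [5] treat sigmoid networks with one data point.

Wen, Li and Ma [16] give ReLU examples in which some flattest interpolators generalize and others do not. Vardhan, Taheri and Mazumdar [14] prove that flattest interpolators generalize for homogeneous activations and suitable multi-index data. Flatness is also studied in [12] for univariate logistic models and in [1] for tree committee machines. We solve the saturating case in the proportional regime and describe all minimizers. In contrast with [14], they can all fail on a linear target.

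**Margins and memorization:** For one neuron without labels, our problem reduces to the furthest hyperplane problem of Karnin et al. [8]. The idea that a high-dimensional bulk can adjust training points almost independently is familiar from benign overfitting [4]. We use a uniform form of it, derived from the general matrix deviation inequality [15].

## 2 Setup and Assumptions

There are $n$ samples, $d$ input dimensions and $m$ neurons. We abbreviate "with probability $1-o(1)$" to w.h.p. and set $\operatorname{sgn}0=1$.

**Assumption 1 (Proportional scaling).** $n/d\to\psi_1\in(0,1)$ and $m/d\to\psi_2\in(0,\infty)$.

**Assumption 2 (Inputs).** The $x_i=\zeta z_iq+\xi_i$ are i.i.d., where $q$ is a unit vector, $\zeta=n^\nu$ with $\nu\ge0$, and $z_i\sim N(0,1)$ is independent of $\xi_i\sim N(0,\hat\Sigma)$. The eigenvalues of $\hat\Sigma$ are $k^{-\alpha}$, $k=1,\dots,d$, with $0\le\alpha<1$.

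The matrices $X$ and $X_B$ have rows $x_i^T$ and $\xi_i^T$. We write
$$s_i=\operatorname{sgn}z_i,\qquad P=I-qq^T,\qquad T=\operatorname{tr}\hat\Sigma\asymp n^{1-\alpha}.$$
A fresh input is denoted by $x_0=\zeta z_0q+\xi_0$.

**Assumption 3 (Network).** $f_W(x)=\gamma\sum_ja_j\sigma(w_j^Tx)$ with fixed $a_j\in\{\pm1\}$. The matrix $W$ ranges over the set $\mathcal W$ of $m\times d$ matrices with unit rows $w_j$. Either $\gamma\asymp m^{-1/2}$ (neural tangent kernel, NTK) or $\gamma\asymp m^{-1}$ (mean field, MF).

**Assumption 4 (Saturating activation).** $\sigma$ is odd and $C^1$, $\sigma(\infty)=1$, and $\sigma'(h)\asymp e^{-\kappa|h|}$ on $\mathbb R$ for some $\kappa>0$.

Tanh satisfies this with $\kappa=2$. A Sigmoid network with $\sum_ja_j=0$ also has this form, with $\sigma(h)=\tanh(h/2)$ and $\gamma$ halved.

**Objective:** We minimize $L(W)+\lambda J(W)$ over $\mathcal W$, where
$$J(W)=\frac1{2n}\sum_i\|\partial_Wf_W(x_i)\|_F^2=\frac{\gamma^2}{2n}\sum_{i,j}\|x_i\|^2\sigma'(w_j^Tx_i)^2 .$$
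Unless stated otherwise, $L(W)=\frac1n\sum_i(1-y_if_W(x_i))_+$ is the hinge loss. Minimizers exist by compactness.

**Assumption 5 (Labels).** The labels $y\in\{\pm1\}^n$ may depend on the data in any way. For some constant $c_0>0$, w.h.p.
$$b_*:=\frac{\sum_iz_i^2s_iy_i}{\sum_iz_i^2}\quad\text{satisfies}\quad|b_*|\le1-c_0 .$$

This only excludes labels that almost coincide with $s$ or $-s$. Finally, for $W\in\mathcal W$ we set
$$\epsilon_j=\operatorname{sgn}(q^Tw_j),\qquad b(W)=\gamma\sum_ja_j\epsilon_j,\qquad\operatorname{mar}(W)=\min_{i,j}|w_j^Tx_i| .$$

## 3 The Penalty Leads to Rank-One Weights

All proofs are in Appendix A.

### 3.1 Small Penalty: Any Loss

Our first result holds uniformly over $W$, so it applies to the output of any algorithm.

**Theorem 3.1 (Collapse of the function).** *Suppose Assumptions 1–4 hold and fix $\delta\in(0,1)$. W.h.p., every $W\in\mathcal W$ satisfies*
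$$\mathbb E_{x_0}\Big[\big|f_W(x_0)-b(W)\operatorname{sgn}z_0\big|\,\mathbf 1\{|z_0|\ge\delta\}\Big]\le C_\delta\,\frac{J(W)}{\gamma T}.$$

Thus $J(W)=o(\gamma T)$ forces $f_W(x_0)-b(W)\operatorname{sgn}z_0\to0$ in probability. Under NTK scaling and for any nonnegative loss, this covers every network with bounded objective once $\lambda\gg n^{\alpha-1/2}$. Remark A.4 shows that the level $\gamma T$ cannot be improved in general, and applies the theorem to the squared loss.

### 3.2 Global Minimizers: Hinge Loss

The minimizers are governed by one parameter,
$$\chi=\frac{\zeta^2n\,(1-b_*^2)}{2\gamma mT},$$
which is of order $n^{2\nu+\alpha-1/2}$ under NTK scaling. We define
$$\textbf{Alignment: }\ \rho_*=\frac1{\sqrt{3(1+\chi)}},\qquad\quad\textbf{Margin: }\ M_*=\Big(\frac{\sqrt{2\pi}\,T\zeta\rho_*}{n}\Big)^{1/3},$$
$$\textbf{Gap direction: }\ u=\frac1T\sum_is_i\big(M_*-\zeta\rho_*|z_i|\big)_+P\xi_i .$$
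The vector $u$ is orthogonal to $q$ and depends on the labels only through $b_*$. In the regime below, $M_*$ grows as a positive power of $n$, and only $o(n)$ samples contribute to $u$.

**Theorem 3.2 (One-third law).** *Suppose Assumptions 1–5 hold with NTK scaling and $\alpha<\min\{\nu,1/6\}$. Let $0<\lambda\le n^{C}$ for a fixed $C$. W.h.p., every global minimizer $W$ of $L+\lambda J$ on $\mathcal W$ has the following properties.*

1. ***Value.*** *$\operatorname{mar}(W)=(1+o(1))M_*$, $\ \log J(W)=-(2\kappa+o(1))M_*$, and $L(W)\le e^{-\kappa M_*}$.*
2. ***Neurons.*** *All but $o(m)$ neurons satisfy $|q^Tw_j|=(1+o(1))\rho_*$. If $2\nu+\alpha<1/2$, every neuron satisfies $(q^Tw_j)^2=1/3+o(1)$.*
3. ***Weights.*** *We have $\|u\|^2=2/3+o(1)$ and*
$$\big\|W-\epsilon\,(\rho_*q+u)^T\big\|_2=o(\sqrt m).$$
*In particular, the leading right singular vector $v_1$ of $W$ satisfies*
$$(q^Tv_1)^2=\frac1{3+2\chi}+o(1).$$
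4. ***Function.*** *With probability $1-o(1)$ over $x_0$, we have $|f_W(x_0)-b(W)\operatorname{sgn}z_0|\le e^{-\kappa M_*}$. If $2\nu+\alpha\ge1/2$, then $b(W)=b_*+o(1)$.*

*The same conclusions hold for every minimizer of $J$ subject to $L=0$.*

**Why one third.** The penalty is dominated by the pre-activation closest to zero, so each neuron tries to clear a gap $(-M,M)$. It spends its unit squared norm in three ways.

- It spends $\rho^2$ on the spike, which moves most samples out of the gap.
- It spends an amount proportional to $M^3/\rho$ in the bulk, to push out the remaining samples.
- It spends $\chi\rho^2$ to reverse its sign on a few samples, so that the network fits the labels.

Hence $M^3\propto\rho\,(1-(1+\chi)\rho^2)$, which is largest at $(1+\chi)\rho^2=1/3$. A larger spike makes sign reversals more expensive, and so it lowers the alignment.

**Weights versus function.** When $2\nu+\alpha>1/2$, the leading direction of $W$ is asymptotically orthogonal to $q$, yet the network uses no feature other than $q$. The top singular vector of the weights therefore need not be a feature that the network uses.

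**Generalization.** Let $y=\operatorname{sgn}(\beta^Tx)$ with $\beta\perp q$. This label is balanced and independent of the spike coordinate. By part 4, every minimizer has test hinge loss at least $1-o(1)$, although its training loss vanishes. If $m$ is odd, then $|b(W)|\ge\gamma$ and the test error is $1/2+o(1)$.

The outcome can be worse, because $b_*$ weights the samples by $z_i^2$. For $y_i=s_i\operatorname{sgn}(|z_i|-3/2)$ we have
$$b_*\to2\,\mathbb E\big[z_0^2\,\mathbf 1\{|z_0|>3/2\}\big]-1\approx0.044>0 .$$
If $2\nu+\alpha\ge1/2$, every minimizer then predicts $\operatorname{sgn}z_0$. Its test error tends to $\mathbb P(|z_0|<3/2)\approx0.87$.

### 3.3 Faster Bulk Decay

The restriction on $\alpha$ marks a change in the problem itself. Beyond it, the bulk is too weak to clear the gap and fit the labels at the same time.

**Proposition 3.3 (Range of the mechanism).** *Suppose Assumptions 1–5 hold with NTK scaling and $\alpha>\min\{\nu,1/6\}$. W.h.p., every $W\in\mathcal W$ with $L(W)=0$ has $\operatorname{mar}(W)=O(\log n)$ and $J(W)\ge n^{-O(1)}$.*

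## 4 Effect of Scaling and Activation

**Mean-field scaling.** Under NTK scaling, $O(\sqrt m)$ sign reversals correct one output. Under MF scaling a constant fraction of the neurons is needed, which prevents the penalty from dropping below the level in Theorem 3.1.

**Proposition 4.1 (MF scaling).** *Suppose Assumptions 1–5 hold with MF scaling. There are constants $c,C>0$ such that w.h.p. every $W\in\mathcal W$ with $L(W)\le c$ has at least $cm$ neurons with $|q^Tw_j|\le C/\zeta$, and satisfies $J(W)\ge c\gamma T$.*

**One-sided activations.** The derivative of Softplus is small only on the negative half-line. A strongly aligned neuron sends half of the samples to the other side, so the penalty now opposes alignment.

**Proposition 4.2 (Softplus).** *Suppose Assumptions 1–3 hold with NTK scaling, i.i.d. uniform signs $a_j$, and $\sigma(h)=\log(1+e^h)$. W.h.p., for all $y\in\{\pm1\}^n$ and $\lambda>0$, every minimizer of $L+\lambda J$ has $|q^Tw_j|\le C/\zeta$ for all but $o(m)$ neurons.*

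## 5 Conclusion

The Jacobian penalty selects the data spike completely in the function, but only partly, or not at all, in the weights.

> **Summary for tanh, hinge loss, NTK scaling and $\alpha<\min\{\nu,1/6\}$**
>
> | Spike size | $(q^Tv_1)^2$ | Learned function |
> |---|---|---|
> | $2\nu+\alpha<1/2$ | $1/3$ | a multiple of $\operatorname{sgn}z_0$ |
> | $2\nu+\alpha=1/2$ | $1/(3+2\chi)$ | $b_*\operatorname{sgn}z_0$ |
> | $2\nu+\alpha>1/2$ | $0$ | $b_*\operatorname{sgn}z_0$ |

Theorem 3.2 describes global minimizers, and we do not show that gradient descent reaches them. Its proof needs $M_*=O(n^{1/12})$ to dominate $\log n$, so the constants may emerge only at very large $n$. We report no experiments. The value of $b(W)$ for small spikes and the structure of the minimizers for larger $\alpha$ remain open.

## A Proofs

**Notation.** Put $\ell=\log n$ and $z=(z_1,\dots,z_n)$. Constants $c,C$ may change from line to line. All $o(\cdot)$ terms are uniform over samples, neurons and the networks under discussion. We take $n$ large and work on the event where the following hold, together with $|b_*|\le1-c_0$ when Assumption 5 is in force.

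- **(E1)** $\big|\|PX_B^T\pi\|-\sqrt T\|\pi\|\big|\le\frac\ell2\|\pi\|_1$ for all $\pi\in\mathbb R^n$, and $\|X_Bq\|_\infty\le\frac\ell2$.
- **(E2)** $\|X_B\|_2\le C\sqrt n$.
- **(E3)** $\big|\#\{i:|z_i|\le r\}-n\mathbb P(|z_0|\le r)\big|\le\ell\sqrt n$ for all $r\ge0$. Also $\|z\|_\infty\le\ell$, $\ |\sum_iz_i^2-n|\le\ell\sqrt n$, and $\sum_iz_i^4\le4n$.

Lemma A.5 shows that this event holds w.h.p. Applying (E1) to coordinate vectors gives $\|x_i\|^2=(1+o(1))(T+\zeta^2z_i^2)$. Under Assumption 4 it follows that
$$\log J(W)=-2\kappa\operatorname{mar}(W)+O(\log n).\tag{1}$$
Assumption 4 also gives $0\le1-\sigma(h)\le Ce^{-\kappa h}$ for all real $h$.

For neuron $j$, put $\rho_j=|q^Tw_j|$ and $t_j=\zeta\rho_j$. We say that it *flips* sample $i$ if $\epsilon_js_iw_j^Tx_i<0$. Let $F_j$ be the set of samples that it flips, and let $Z_j=\sum_{i\in F_j}z_i^2$.

### A.1 Upper and Lower Bounds for One Neuron

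**Lemma A.1 (Attainable pre-activations).** *Consider the conditions*
$$\rho^2+\|g\|^2/T\le1,\qquad\|Xw-\zeta\rho z-g\|_\infty\le\ell .$$

*(a) For every unit $w$, both hold with $\rho=q^Tw$ and some $g\in\mathbb R^n$.*

*(b) For every $(\rho,g)$ satisfying the first condition, some unit $w$ satisfies the second.*

*Proof.* Consider the compact convex sets
$$K_1=\{X_BPv:\|v\|\le1\},\qquad K_2=\{g:\|g\|\le\sqrt T\},\qquad K_3=[-\ell/2,\ell/2]^n .$$
Their support functions are $\|PX_B^T\pi\|$, $\sqrt T\|\pi\|$ and $\frac\ell2\|\pi\|_1$. So (E1) says that $K_1\subset K_2+K_3$ and $K_2\subset K_1+K_3$. Scale these inclusions by $\sqrt{1-\rho^2}$ and use
$$X(\rho q+Pv)=\zeta\rho z+\rho X_Bq+X_BPv .$$
This proves (a), and it proves (b) with $\|w\|\le1$. Since $n<d$, adding a vector from $\ker X$ makes $\|w\|=1$. ∎

For $M>0$, $t\ge0$ and $F\subset[n]$, define the *push vector* $p(M,t,F)\in\mathbb R^n$ by
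$$p_i=(M-t|z_i|)_+\quad(i\notin F),\qquad p_i=-(M+t|z_i|)\quad(i\in F).$$
Let $\Phi(M,t)=\|p(M,t,\emptyset)\|^2$, which is nonincreasing in $t$.

**Lemma A.2 (Norm budget).** *Suppose $\min_i|w_j^Tx_i|\ge M+\ell$. Put $p=p(M,t_j,F_j)$ and $\Lambda_j=\sum_{i\in F_j}M\min\{M,t_j|z_i|\}$. Then*
$$\Phi(M,t_j)+t_j^2Z_j+3\Lambda_j\le\|p\|^2\le T(1-\rho_j^2),\qquad\epsilon_jw_j^TPX_B^T(s\circ p)\ge\|p\|^2 .$$

*Proof.* The first inequality follows from
$$(M+h)^2\ge(M-h)_+^2+h^2+3M\min\{M,h\}\qquad(h\ge0).$$
Take $g$ from Lemma A.1(a). Then $\epsilon_js_iw_j^Tx_i$ is within $\ell$ of $t_j|z_i|+\epsilon_js_ig_i$. Hence $\epsilon_js_ig_i\ge M-t_j|z_i|$ off $F_j$, and $\epsilon_js_ig_i\le-(M+t_j|z_i|)$ on $F_j$. In both cases $\epsilon_js_ig_ip_i\ge p_i^2$. Therefore $\|p\|^2\le\|g\|^2\le T(1-\rho_j^2)$.

The vector $X_BPw_j$ also satisfies the second condition of Lemma A.1 in place of $g$. Summing the same coordinate inequality for it gives the last claim. ∎

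In the setting of Theorem 3.2, put
$$t_*=\zeta\rho_*,\qquad\omega=\chi\rho_*^2=\frac{t_*^2\,n(1-b_*^2)}{2\gamma mT},\qquad\text{so that}\quad\rho_*^2+\omega=\frac13 .$$
With $\tau=\min\{\nu,\frac14-\frac\alpha2\}>\alpha$, we have $t_*\asymp n^\tau$ and $M_*\asymp n^{(\tau-\alpha)/3}$. In particular $t_*/M_*=O(n^{1/6})$. Using $nM_*^2/T=\sqrt{2\pi}\,t_*/M_*$, we obtain
$$\ell=o(M_*),\qquad M_*=o(t_*),\qquad t_*^2\ell^2=o(T),\qquad M_*^2\ell\sqrt n=o(T).\tag{2}$$

**Lemma A.3 (Cost of the gap).** *In the setting of Theorem 3.2, let $M=\mu M_*$ and $t=\theta t_*$. Uniformly in $\mu\in[\frac12,2]$, $\theta\ge\frac1{20}$ and $\eta\in(0,1]$,*
$$\frac{\Phi(M,t)}T=\frac{2\mu^3}{3\theta}+o(1),\qquad M^2\,\#\{i:t|z_i|\le\eta M\}\le C\eta T+o(T).$$

*Proof.* Since $M/t=o(1)$, (E3), (2) and the definition of $M_*$ give
$$M^2\,\#\{i:t|z_i|\le\eta M\}=(1+o(1))\sqrt{\frac2\pi}\,\frac{n\eta M^3}t+o(T)=\frac{2\eta\mu^3}\theta T+o(T).$$
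This proves the second claim. For the first, substitute into
$$\Phi(M,t)=\int_0^12(1-\eta)\,M^2\,\#\{i:t|z_i|\le\eta M\}\,d\eta .\qquad∎$$

### A.2 Proof of Theorem 3.1

By (E3), at least $c\delta n$ samples have $|z_i|\le\delta/2$. By (E2), for each $j$ at least half of them have $|w_j^T\xi_i|\le C/\sqrt\delta$. On these samples $|w_j^Tx_i|\le t_j\delta/2+C/\sqrt\delta$. Since $\|x_i\|^2\ge T/2$, we get
$$J(W)\ge c_\delta\,\gamma^2T\sum_je^{-\kappa\delta t_j}.\tag{3}$$
For a fresh input with $|z_0|\ge\delta$, oddness of $\sigma$ gives
$$|\sigma(w_j^Tx_0)-\epsilon_j\operatorname{sgn}z_0|=1-\sigma\big(t_j|z_0|+\epsilon_j\operatorname{sgn}(z_0)\,w_j^T\xi_0\big)\le Ce^{-\kappa\delta t_j}e^{\kappa|w_j^T\xi_0|}.$$
The variable $w_j^T\xi_0$ is centered Gaussian with variance at most $1$. Take expectations, multiply by $\gamma$, sum over $j$ and apply (3). ∎

### A.3 Proof of Theorem 3.2

We first record how flips change the output. Write $b=b(W)$ and $H_\pm=\{j:a_j\epsilon_j=\pm1\}$, so that $|H_\pm|=\frac m2\big(1\pm\frac b{\gamma m}\big)$. Let $k_i^\pm$ be the number of neurons in $H_\pm$ that flip sample $i$. If $\operatorname{mar}(W)\ge2\ell/\kappa$, every activation is within $Cn^{-2}$ of its sign, and hence
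$$s_if_W(x_i)=b-2\gamma k_i^++2\gamma k_i^-+o(\gamma).\tag{4}$$
If also $y_if_W(x_i)\ge1-o(1)$ for all $i$, then
$$2\gamma k_i^+\ge1+b-o(1)\ \text{ when }y_i=-s_i,\qquad2\gamma k_i^-\ge1-b-o(1)\ \text{ when }y_i=s_i.\tag{5}$$
By (E3) and the definition of $b_*$,
$$\sum_{i:\,y_i=\pm s_i}z_i^2=(1+o(1))\,\frac n2\,(1\pm b_*).\tag{6}$$

**Step 1: An interpolating network with margin close to $M_*$.** Fix $\mu\in(\frac12,1)$ and put $M=\mu M_*$. Choose signs $\epsilon_j$ such that $b=\gamma\sum_ja_j\epsilon_j$ is within $\gamma$ of $b_*$. Then $|H_\pm|=(1+o(1))m/2$.

Assign each sample with $y_i=-s_i$ to $\lceil\frac{1+b}{2\gamma}\rceil+1$ distinct neurons of $H_+$. Assign each sample with $y_i=s_i$ to $\lceil\frac{1-b}{2\gamma}\rceil+1$ distinct neurons of $H_-$. Both numbers are $O(\sqrt m)$. Sample $i$ adds the load $(M+t_*|z_i|)^2$ to each of its neurons, and this is $o(T)$ by (2).

As in list scheduling [7], process the samples in turn and always choose the least loaded neurons of the relevant group. By induction, two loads in the same group never differ by more than the largest load of a single sample. By (2) and (6), the final average load in either group is
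$$(1+o(1))\cdot\frac2m\cdot\frac{1\pm b_*}{2\gamma}\cdot t_*^2\,\frac n2(1\mp b_*)=(1+o(1))\,\omega T .$$
So every load is at most $\omega T+o(T)$.

Let $F_j$ be the set of samples assigned to neuron $j$, and put $p=p(M,t_*,F_j)$. By Lemma A.3,
$$\rho_*^2+\|p\|^2/T\le\rho_*^2+\tfrac23\mu^3+\omega+o(1)=\tfrac13+\tfrac23\mu^3+o(1)<1 .$$
Apply Lemma A.1(b) with $\rho=\epsilon_j\rho_*$ and $g=\epsilon_j\,s\circ p$. It gives a unit vector $w_j$ such that $\epsilon_js_iw_j^Tx_i$ is at least $M-\ell$ off $F_j$ and at most $-(M-\ell)$ on $F_j$. Identity (4) uses only this sign pattern and the margin. The resulting network $W^\circ$ therefore satisfies
$$1\le y_if_{W^\circ}(x_i)\le2\ \text{ for all }i,\qquad\operatorname{mar}(W^\circ)\ge\mu M_*-\ell .$$

**Step 2: An identity for each neuron of a minimizer.** Let $W$ be a minimizer of either problem. Comparison with $W^\circ$ gives $J(W)\le J(W^\circ)$ and $L(W)\le\lambda J(W^\circ)$. Since $\mu<1$ was arbitrary, (1) yields $\operatorname{mar}(W)\ge(1-o(1))M_*$ and $L(W)\le e^{-\kappa M_*}$. In particular $y_if_W(x_i)\ge1-nL(W)=1-o(1)$, so (5) applies.

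From now on $\epsilon_j,b,F_j,H_\pm$ refer to $W$, and we set
$$\mu=\min\Big\{2,\frac{\operatorname{mar}(W)-\ell}{M_*}\Big\}\ge1-o(1),\qquad M=\mu M_*,\qquad\theta_j=\frac{t_j}{t_*}=\frac{\rho_j}{\rho_*}.$$
By Lemma A.2, the slack
$$\Delta_j=1-\rho_j^2-\big(\Phi(M,t_j)+t_j^2Z_j\big)/T$$
is nonnegative. Lemma A.3 gives $\Phi(M,t_*/20)>T$, so $\theta_j>1/20$ for all $j$. Dividing by $\theta_j^2$ and using Lemma A.3 again,
$$\rho_*^2+\frac{t_*^2Z_j}T+\frac{\Delta_j}{\theta_j^2}=\varphi_\mu(\theta_j)+o(1),\qquad\varphi_\mu(\theta):=\frac1{\theta^2}-\frac{2\mu^3}{3\theta^3}\le\frac1{3\mu^6}.\tag{7}$$
The maximum of $\varphi_\mu$ is attained at $\theta=\mu^3$.

**Step 3: The margin and the output level.** Put $D=\min\{1,|b-b_*|\}$. Suppose $b\ge b_*$. The other case is symmetric, with $H_-$ in place of $H_+$. By (5) and (6),
$$\frac1{|H_+|}\sum_{j\in H_+}\frac{t_*^2Z_j}T\ge(1-o(1))\,\omega\,\frac{1+b}{1+b_*}\,\frac m{2|H_+|}\ge(1-o(1))\,\omega\,\frac{1+(b-b_*)/2}{1+(b-b_*)/(\gamma m)}.$$
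Once $\gamma m\ge5$, the last fraction is increasing in $b$ and is at least $1+D/4$. Averaging (7) over $H_+$ therefore gives
$$\frac13+\frac{\omega D}4\le\frac1{3\mu^6}+o(1).$$
Since $\mu\ge1-o(1)$, we conclude that
$$\mu=1+o(1),\qquad\omega D=o(1).\tag{8}$$
Together with (1), this proves part 1.

If $2\nu+\alpha\ge1/2$, then $\omega=\chi/(3+3\chi)$ is bounded away from zero, so $b=b_*+o(1)$. By Theorem 3.1, part 1 and Markov's inequality, the bound on $f_W(x_0)$ in part 4 fails with probability at most $\delta+o(1)$ for each fixed $\delta$. This proves part 4.

**Step 4: The neurons.** Put $K=\lceil2/\gamma\rceil$. For each sample, retain $K$ of its flips, or all of them if there are fewer. This defines sets $F_j'\subset F_j$. Put $Z_j'=\sum_{i\in F_j'}z_i^2$. We claim that
$$\frac1m\sum_j\frac{t_*^2Z_j'}T\ge\omega-o(1).\tag{9}$$
If $D=1$, then $\omega=o(1)$ by (8) and the claim is trivial. Otherwise $|b|<2$, so the numbers of flips required by (5) are below $K$. Then (6) gives
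$$\sum_jZ_j'\ge\frac n{4\gamma}\big[(1-b_*)(1+b)+(1+b_*)(1-b)-o(1)\big]=\frac n{2\gamma}\big(1-bb_*-o(1)\big).$$
The left side of (9) is thus at least $\omega-C\omega D-o(1)$, and (8) proves the claim.

Now average (7) over all neurons. Use (8), (9) and the factorization $\frac13-\varphi_1(\theta)=\frac{(\theta-1)^2(\theta+2)}{3\theta^3}$ to obtain
$$\frac1m\sum_j\left[\frac{(\theta_j-1)^2(\theta_j+2)}{3\theta_j^3}+\frac{t_*^2(Z_j-Z_j')}T+\frac{\Delta_j}{\theta_j^2}\right]\le o(1).$$
Every term is nonnegative. By Markov's inequality, all but $o(m)$ neurons satisfy
$$\theta_j=1+o(1),\qquad t_j^2(Z_j-Z_j')=o(T),\qquad\Delta_j=o(1).\tag{10}$$
We call these neurons *typical*. If $2\nu+\alpha<1/2$, then $\rho_*^2\to1/3$. In that case (7) gives $\varphi_1(\theta_j)\ge1/3-o(1)$, and hence $\theta_j=1+o(1)$, for every $j$. This proves part 2.

**Step 5: The weight matrix.** Put $A=T^{-1}PX_B^T\operatorname{diag}(s)$ and $p^*=p(M_*,t_*,\emptyset)$, so that $u=Ap^*$. Call a vector *sparse* if it has $O(T/M_*^2)$ nonzero entries. By (E1), Cauchy–Schwarz and $\ell=o(M_*)$,
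$$\|A\pi\|^2=(1+o(1))\|\pi\|^2/T\qquad\text{for sparse }\pi.\tag{11}$$
Lemma A.3 shows that $p^*$ is sparse and that $\|u\|^2=2/3+o(1)$.

Fix a typical neuron $j$ and put $p=p(M,t_j,F_j)$. This vector is sparse, by Lemma A.3 and $M^2|F_j|\le\|p\|^2\le T$. By Lemma A.2, (10) and (11),
$$\|\epsilon_jPw_j-Ap\|^2\le1-\rho_j^2-\frac{2\|p\|^2}T+(1+o(1))\frac{\|p\|^2}T\le\Delta_j+o(1)=o(1).\tag{12}$$

Next we compare $p$ with $p^*$. Lemma A.2 gives $3\Lambda_j\le T\Delta_j=o(T)$. For each fixed $\eta\in(0,1)$, Lemma A.3 then gives
$$M^2|F_j|\le M^2\,\#\{i:t_j|z_i|\le\eta M\}+\Lambda_j/\eta\le C\eta T+o(T).$$
Hence $M^2|F_j|=o(T)$.

Let $e^{(j)}$ have entries $t_j|z_i|\mathbf 1\{i\in F_j'\}$. The vector $p-p(M,t_j,\emptyset)+e^{(j)}$ vanishes off $F_j$. Its entries have absolute value at most $2M$ on $F_j'$, and at most $2M+t_j|z_i|$ on $F_j\setminus F_j'$. Its squared norm is therefore at most
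$$8M^2|F_j|+2t_j^2(Z_j-Z_j')=o(T).$$
Moreover $p(M,t_j,\emptyset)-p^*$ is sparse with entries $o(M_*)$, because $\mu$ and $\theta_j$ are $1+o(1)$. Thus $\|p-p^*+e^{(j)}\|^2=o(T)$. With (11) and (12), this gives
$$\big\|\epsilon_jw_j-(\rho_*q+u)+Ae^{(j)}\big\|=o(1).\tag{13}$$

It remains to bound the matrix with rows $Ae^{(j)}$. We have $\|e^{(j)}\|^2\le T$, and each sample lies in at most $K$ of the sets $F_j'$. For a unit vector $v$, Cauchy–Schwarz and (E2) give
$$\sum_j\big(v^TAe^{(j)}\big)^2\le\frac1T\sum_j\sum_{i\in F_j'}(X_BPv)_i^2\le\frac{K\|X_B\|_2^2}T=O(n^{1/2+\alpha})=o(m).$$
The errors in (13) and the $o(m)$ atypical rows contribute $o(m)$ in squared Frobenius norm. Hence $\|W-\epsilon(\rho_*q+u)^T\|_2=o(\sqrt m)$.

The rank-one term has norm $\Theta(\sqrt m)$. By Wedin's perturbation bound,
$$(q^Tv_1)^2=\frac{\rho_*^2}{\rho_*^2+2/3}+o(1)=\frac1{3+2\chi}+o(1).$$
This proves part 3. ∎

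**Remark A.4 (Two uses of the construction).** Assume NTK scaling and $\alpha<\min\{\nu,1/6\}$. Apply Step 1 to independent uniform labels, which satisfy Assumption 5.

(a) The network $W^\circ$ has bounded training outputs and exponentially small penalty. For the mean squared loss with any real targets satisfying $\|y\|^2=O(n)$, the minimum of the objective is therefore $O(1)$ when $\lambda\le n^C$. If also $\lambda\gg n^{\alpha-1/2}$, every minimizer has $J=o(\gamma T)$ and collapses by Theorem 3.1.

(b) Let $\alpha=0$ and $0<\nu\le1/2$. Take a unit vector $\beta\perp q$ and a row $w^\circ$ of $W^\circ$. Set $w_j=a_j\beta$ for $\lceil1/\gamma\rceil$ neurons, and $w_j=\pm a_jw^\circ$ with alternating signs for the others. This network has $J=O(\gamma T)$ and computes $\sigma(\beta^Tx)+O(\gamma)$. So $o(\gamma T)$ cannot be relaxed to $O(\gamma T)$.

### A.4 Bulk Decay, Scaling and Activation

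**Proof of Proposition 3.3.** Suppose $L(W)=0$ and $\operatorname{mar}(W)\ge1+\ell+2\ell/\kappa$. Choose $\alpha'$ with
$$\min\{\nu,1/6\}<\alpha'<\min\{\alpha,1/3\}.$$
Lemma A.2 with $M=1$ gives $\Phi(1,t_j)+t_j^2Z_j\le T$. If $t_j\le n^{\alpha'}$, then (E3) gives
$$\Phi(1,t_j)\ge\tfrac14\#\{i:|z_i|\le n^{-\alpha'}/2\}\ge cn^{1-\alpha'}>T,$$
which is impossible. So $n^{\alpha'}<t_j\le n^\nu$ for all $j$. This forces $\nu>\alpha'$, and hence $\alpha'>1/6$. Therefore
$$\sum_jZ_j\le mTn^{-2\alpha'}=O(n^{2-3\alpha'})=o(n^{3/2}).$$
One of $1\pm b$ is at least $1$, so (5) and (6) give $\sum_jZ_j\ge cn/\gamma\asymp n^{3/2}$. This is a contradiction. The bound on $J$ follows from (1). ∎

**Proof of Proposition 4.1.** By (6), $\sum_iz_i^4\le4n$ and Cauchy–Schwarz, there are constants $\delta,c_1>0$ such that each class $\{i:y_i=\pm s_i\}$ contains at least $c_1n$ samples with $|z_i|\ge\delta$. Let $S$ be the set of these samples in a class on which $y_is_ib(W)\le0$. For $i\in S$ we have $|f_W(x_i)-b(W)s_i|\ge y_if_W(x_i)$. If $L(W)\le c_1/2$, it follows that
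$$\frac{c_1}2\le\frac1n\sum_{i\in S}|f_W(x_i)-b(W)s_i|\le\gamma\sum_j\frac1n\sum_{i\in S}|\sigma(w_j^Tx_i)-\epsilon_js_i| .$$
By (E2), at most $Cn/(R\delta)^2$ samples have $|w_j^T\xi_i|>R\delta/2$. A neuron with $t_j\ge R$ therefore contributes at most $C(R\delta)^{-2}+Ce^{-\kappa R\delta/2}$ to the sum over $j$. Any other neuron contributes at most $2$.

Since $\gamma m=O(1)$, a sufficiently large constant $R$ forces at least $cm$ neurons to have $t_j<R$. Then (3) gives $J(W)\ge c\gamma^2Tm\asymp\gamma T$. ∎

**Proof of Proposition 4.2.** The penalty is a fixed multiple of $\sum_jQ(w_j)$, where
$$Q(w)=\frac{\sum_i\|x_i\|^2\sigma'(w^Tx_i)^2}{\sum_i\|x_i\|^2}\in[0,1].$$
Let $w^\circ$ minimize $Q$ on the unit sphere. Unit vectors in $\ker X$ show that $Q(w^\circ)\le1/4$.

We first construct an interpolating network. Since $\psi_1<1$ and the covariance of $x_i$ is at least $d^{-\alpha}I$, w.h.p. the smallest singular value of $X$ is at least $cn^{(1-\alpha)/2}$. So some unit $v$ satisfies $Xv=\eta y$ with $\eta\ge cn^{-\alpha/2}$.

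Pair up neurons with opposite outer weights. W.h.p. at most $\ell\sqrt m$ neurons remain. Place these in $\ker X$, where they add $O(\ell)$ to each training output. As $\sigma(h)-\sigma(-h)=h$, a pair with inner weights $(v,-v)$ adds $\gamma\eta y_i$ to output $i$. Use $\lceil\ell^2/(\gamma\eta)\rceil=o(m)$ such pairs, and give every other pair the cancelling weights $(w^\circ,w^\circ)$. This network has $L=0$, so every minimizer satisfies
$$\frac1m\sum_jQ(w_j)\le Q(w^\circ)+o(1).$$

It now suffices to show that $Q(w_j)\ge1/3$ whenever $t_j\ge R$, for a large constant $R$. Recall that $\|x_i\|^2=(1+o(1))(T+\zeta^2z_i^2)$. By the law of large numbers, w.h.p. each set $\{i:\pm z_i\ge0.1\}$ carries at least a fraction $0.45$ of $\sum_i\|x_i\|^2$. By (E2), only $O(n/R^2)$ samples have $|w_j^T\xi_i|>R/20$. By Cauchy–Schwarz and (E3), they carry a fraction $O(1/R)$.

On the remaining samples with $\epsilon_jz_i\ge0.1$ we have $w_j^Tx_i\ge R/20$. Thus $Q(w_j)\ge(0.45-C/R)\,\sigma'(R/20)^2\ge1/3$ for large $R$. ∎

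### A.5 Helper Result: Concentration

**Lemma A.5.** *Under Assumptions 1 and 2, (E1)–(E3) hold w.h.p.*

*Proof.* We use the general matrix deviation inequality [15, Theorem 11.1.5]. Let $G$ be a $d\times n$ standard Gaussian matrix, and let $\phi:\mathbb R^d\to\mathbb R$ be positively homogeneous and subadditive with $\phi(v)\le\|v\|$. Then every $S\subset\mathbb R^n$ satisfies
$$\mathbb E\sup_{\pi\in S}\big|\phi(G\pi)-\mathbb E\phi(G\pi)\big|\le C\,\mathbb E\sup_{\pi\in S}|g^T\pi|,\qquad g\sim N(0,I_n).$$

Write $X_B^T=\hat\Sigma^{1/2}G$. Take $\phi(v)=\|P\hat\Sigma^{1/2}v\|$ and let $S$ be the unit ball of $\|\cdot\|_1$. The right side is $O(\sqrt{\log n})$, so by Markov's inequality the supremum is at most $\ell/4$ w.h.p.

We have $\mathbb E\phi(G\pi)=\|\pi\|\,\mathbb E\|P\xi_1\|$ and $\mathbb E\|P\xi_1\|^2\in[T-1,T]$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|P\xi_1\|\le1$, so $\big|\mathbb E\|P\xi_1\|-\sqrt T\big|\le2$. Since $\|\pi\|\le\|\pi\|_1$, homogeneity proves the first part of (E1).

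The bounds on $\|X_Bq\|_\infty$ and $\|z\|_\infty$ are Gaussian union bounds. Property (E2) follows from $\|X_B\|_2\le\|G\|_2\le2(\sqrt n+\sqrt d)$ w.h.p. The rest of (E3) follows from the Dvoretzky–Kiefer–Wolfowitz and Chebyshev inequalities. ∎
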